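\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{informalthm}{Informal Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\BCA}{\mathrm{BCA}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Bin}{Bin}

\title{One Bit per Prime: A Short Proof of the Superpolynomial Capacity of
Asymmetric Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymmetric Hopfield networks store sequences as limit cycles. Kumar, Khina,
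Mallmann-Trenn and Natale showed that a random block-cyclic network of $n$
neurons has $\exp(\Omega(n/(\log n)^2))$ limit-cycle attractors of period
$\exp(\Omega(\sqrt n/\log n))$, each tolerating random flips at rate
$\frac12-o(1)$. Their proof uses necklace enumeration, a Poisson coupling, and
a limit theorem for random least common multiples that rests on the Prime
Number Theorem. We prove the same theorem, for the same random network and the
same noise threshold, in about a page and from first principles. A union bound
shows that at least half of the maximal prime powers occur as lengths of block
cycles, and fixing one bit for each of them forces a long period. A separate
short argument gives their theorem for sparse networks, with no restriction on
the block-size exponent.
\end{abstract}

\section{Introduction}

An associative memory restores a stored item from a corrupted copy. In the
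symmetric network of \citet{hopfield}, the items are fixed points. Once the
weights may be asymmetric, the synchronous dynamics of \citet{little} can have
long limit cycles, and a stored item can be an entire sequence. A good sequence
memory should have many such cycles, and they should be long and resistant to
noise.

\citet{kumar} obtained all three properties from disjoint rings of random
lengths, in which blocks of neurons pass their majority sign forward. The
network is easy to describe, but their analysis draws on substantial results.
The deepest is the asymptotic formula of \citet{cilleruelo} for the least
common multiple of a random set, whose proof uses the Prime Number Theorem with
an error term and a variance computation. This suggests a question:
\begin{center}
\begin{minipage}{0.9\linewidth}\itshape
Can the full capacity theorem for this random network be proved by direct
counting?
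\end{minipage}
\end{center}

We show that it can. The ring lengths lie in $\{1,\dots,m\}$. For each of the
$s$ primes up to $m$, consider only its largest power in that range. These
numbers are pairwise coprime and exceed $\sqrt m$, and with high probability
half of them or more are ring lengths. Making one pair of blocks disagree in
one ring of each such length costs at most $s$ bits and places the period
between $m^{s/4}$ and $m^s$. The lower bound makes the cycles long, and the
upper bound makes them numerous.

\begin{informalthm}[Theorems~\ref{thm:main} and~\ref{thm:sparse}, after
\citealp{kumar}]
With high probability, the block-cyclic network on $n$ neurons has
$\exp(\Omega(n/(\log n)^2))$ attractors of period
$\exp(\Omega(\sqrt n/\log n))$, each recoverable from independent flips at rate
$\frac12-o(1)$. With bounded in-degree and larger blocks, recovery persists and
both quantities stay superpolynomial.
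\end{informalthm}

The construction and the main theorem belong to Kumar et al. Our contributions
concern the proof.
\begin{itemize}
\item \textbf{One Union Bound for the Random Network:} It replaces the limit
theorem for random least common multiples, the Poisson coupling, and the
concentration of the network size. The only estimate on primes that remains is
$\lcm(1,\dots,m)\ge 2^{m-2}$, whose classical three-line proof we include.
\item \textbf{One Bit per Prime:} We count neither aperiodic words nor exact
periods, and most rings carry arbitrary signs. Appendices~\ref{app:primes}
and~\ref{app:main} contain the whole proof of the main theorem.
\item \textbf{Sparse Networks without Consensus Theorems:} As a supplement, we
prove the sparse theorem directly, for blocks of size $\Theta(n^\varepsilon)$
and every $\varepsilon\in(0,1)$.
\end{itemize}

\section{Related Work}

The closest work is \citet{kumar}, which contains the only earlier proof of
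Theorem~\ref{thm:main} known to us. We keep its two dynamical observations:
block signs rotate around each ring, and one update corrects a minority of
errors in every block. Restoring a signal by majority votes in a bundle of
neurons goes back to \citet{vonneumann}, and our noise estimate is the textbook
Bhattacharyya bound for a repetition code. Table~\ref{tab:compare} in
Appendix~\ref{app:compare} compares the two proofs.

Disjoint loops also govern critical Kauffman networks with one input per node.
There, \citet{drossel} and \citet{fink} bound the number of attractors by
dividing the number of states by the largest period, as do Kumar et al.\ and as
we do. \citet{bavisetty} and \citet{liu} study periods in that model through
the maximal prime powers dividing the least common multiple of the loop
lengths. In particular, Liu et al.\ select one loop per prime to bound the
probability that the period of a random state lacks that prime power. Our
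one-bit constraint is a deterministic form of this test.

For random sets of integers, \citet{cilleruelo} expand the logarithm of the
least common multiple over prime powers and find its asymptotic value.
\citet{alsmeyer} prove finer limit theorems. We need only the order of
magnitude, which is why a union bound suffices. The integral proof of
Chebyshev's lower bound that we use comes from the method of Gelfond and
Schnirelman \citep[see][]{pritsker} and from \citet{nair}.

Our sparse argument follows a familiar pattern from opinion dynamics, in which
a bias first grows and the minority then dies out \citep[e.g.,][]{doerr}.
\citet{makur} analyze majority gates on random layered graphs in a similar
layer-by-layer manner.

\section{Setup: Asymmetric Hopfield Networks}

A network of $n$ neurons with weights $w_{ij}$ acts on states
$x\in\{-1,+1\}^n$ through the synchronous update map
$F(x)_i=\operatorname{sign}\big(\sum_j w_{ij}x_j\big)$. A neuron whose input is
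zero keeps its sign. Logarithms are natural unless a base is shown, and limits
are taken as $m\to\infty$.

\begin{definition}[Limit cycle and attractor]
If $F^P(x)=x$ for some $P\ge1$, the orbit $\cC$ of $x$ is a \emph{limit cycle},
and the least such $P$, which equals $|\cC|$, is its \emph{period}. The cycle
is an \emph{attractor} if the trajectory of some state outside $\cC$ enters
$\cC$.
\end{definition}

\section{Analytical Tools}

One lemma holds all the number theory and all the randomness of the dense
network. Let $m\ge2$. For each prime $r\le m$ take the largest power of $r$ not
exceeding $m$, and let $Q$ be the set of these \emph{maximal prime powers}.
Write
\[
s=|Q|,\qquad L=\lcm(1,\dots,m)=\prod_{q\in Q}q .
\]

\begin{lemma}\label{lem:primes}
\textup{(a)} Every $q\in Q$ exceeds $\sqrt m$, and $2^{m-2}\le L\le m^s$. In
particular, $s\to\infty$.

\noindent\textup{(b)} With probability at least $1-e^{-s}$, at least $s/2$
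elements of $Q$ occur among $4m$ independent uniform samples from
$\{1,\dots,m\}$.
\end{lemma}

The proof is in Appendix~\ref{app:primes}.

\section{Superpolynomial Capacity of the Dense Architecture}

We recall the network of \citet{kumar}, state their main theorem, and outline
the new proof.

\begin{definition}[Blocks and block cycles]
A \emph{block} is a set of $d$ neurons. A \emph{block cycle}, or \emph{ring},
of length $\ell$ consists of disjoint blocks $S_j$,
$j\in\mathbb Z/\ell\mathbb Z$, with an edge of weight $1$ from every neuron of
$S_j$ to every neuron of $S_{j+1}$ and no other edges.\footnote{For $\ell=1$
the block feeds itself. One may delete its self-loops to have $w_{ii}=0$. We
use only that a strict majority in $S_j$ gives its sign to all of $S_{j+1}$.
This survives the deletion, because a tie can then arise only at a neuron that
already has the majority sign.}
\end{definition}

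\begin{definition}[Dense block-cyclic architecture]
The network $\BCA(d,m)$ is the disjoint union of $4m$ rings whose lengths are
independent and uniform on $\{1,\dots,m\}$. We write $N$ for its number of
blocks and $n=dN$ for its number of neurons.
\end{definition}

\begin{theorem}[{\citealp[Theorem~3]{kumar}}]\label{thm:main}
Fix $K>0$ and let $d=\lceil K(\log m)^2\rceil$. There are constants
$c_1,c_2>0$ such that, with probability $1-o(1)$, the network $\BCA(d,m)$ has a
family $\cA$ of limit-cycle attractors with the following properties.
\begin{enumerate}
\item \textup{(\textbf{Number})} $|\cA|\ge\exp\big(c_1n/(\log n)^2\big)$.
\item \textup{(\textbf{Period})} All members of $\cA$ have period at least
$\exp\big(c_2\sqrt n/\log n\big)$.
\item \textup{(\textbf{Robustness})} Let $x\in\cC\in\cA$, and flip the neurons
of $x$ independently with probability $p\le\frac12-\sqrt{(\log n)/d}$. The
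resulting trajectory returns to $\cC$ with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof works for any block size $d=d(m)\ge3$. It gives
$2^{(1-o(1))n/d}$ attractors, each of period at least
$\exp\big(\frac1{12}\sqrt{n/d}\big)$ and each satisfying item~3. This includes
the extension to $d=\omega(\log n)$ noted by Kumar et al.
\end{remark}

\begin{proof}[Proof Sketch]
For each $q=r^a\in Q$ that occurs as a length, select one ring of that length.
Give every block a single sign, subject only to $S_0$ and $S_{q/r}$ disagreeing
in each selected ring.

\emph{1.} There are at least $2^{N-s}$ such states, and a cycle contains at
most $L\le m^s$ of them. Both losses are negligible, since the selected rings
alone contain at least $s\sqrt m/2$ blocks.

\emph{2.} Every proper divisor of $q$ divides $q/r$, so the selected ring has
period $q$. The network therefore has period at least
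$(\sqrt m)^{s/2}\ge2^{(m-2)/4}$.

\emph{3.} With high probability every block keeps its majority, and the next
update removes all errors.

The full proof is in Appendix~\ref{app:main}.
\end{proof}

\section{Sparsity}

The same counting applies when each neuron has only a few inputs. Nothing in
this section is needed for Theorem~\ref{thm:main}.

\begin{definition}[Sparse block-cyclic architecture]
Let $h\ge3$ be odd. The $h$-sparse $\BCA(d,b,m)$ has $4(m-b+1)$ rings with
independent uniform lengths in $\{b,\dots,m\}$. Each neuron independently
chooses $h$ inputs from the preceding block, uniformly with replacement, and
weights them by multiplicity. Again $N$ counts blocks and $n=dN$.
\end{definition}

\begin{theorem}\label{thm:sparse}
Fix $\varepsilon\in(0,1)$ and an odd $h\ge3$. Let
$d=\lceil m^{2\varepsilon/(1-\varepsilon)}\rceil$ and
$\frac{30}{1-\varepsilon}\log m\le b=o(m)$. With probability $1-o(1)$, the
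$h$-sparse $\BCA(d,b,m)$ has $\exp(\Omega(n^{1-\varepsilon}))$ limit-cycle
attractors of period $\exp(\Omega(n^{(1-\varepsilon)/2}))$ with the following
property. From any state of any of them, after independent flips with
probability $p\le\frac12-9\sqrt{(\log n)/d}$, the trajectory returns to that
attractor with probability at least $1-n^{-1/2}$.
\end{theorem}

\begin{proof}[Proof Sketch]
For the number and the periods, replace each $q\in Q$ by its largest multiple
not exceeding $m$. For recovery, follow the contents of one block around its
ring. The bias toward the correct sign grows by a factor $5/4$ per step until
at most a quarter of the neurons are wrong. The expected number of errors then
shrinks by a factor $3/4$ per step. The full proof is in
Appendix~\ref{app:sparse}.
\end{proof}

\begin{remark}
Theorem~4 of \citet{kumar} assumes in addition that $\varepsilon(1+\xi)>1$,
where $\xi$ is the error exponent in a cited consensus theorem. The direct
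argument has no need of this condition.
\end{remark}

\section{Conclusion}

The capacity of the block-cyclic network is explained by a few rings of
prime-power length. A union bound finds them, one bit in each guarantees a long
period, and all remaining block signs are free to distinguish attractors.

\paragraph{Limitations.}
We make no attempt to optimize $c_2$, and we do not recover the asymptotic
value of the logarithm of the least common multiple, which the theorem does not
require. We do not revisit the results of Kumar et al.\ on adversarial edges or
arbitrary initial states. Like theirs, our analysis is restricted to
synchronous updates.

\begin{thebibliography}{99}
\small
\bibitem[Alsmeyer et al.(2018)]{alsmeyer}
G.~Alsmeyer, Z.~Kabluchko, and A.~Marynych. Limit theorems for the least common
multiple of a random set of integers. arXiv:1801.08934, 2018.

\bibitem[Bavisetty et al.(2026)]{bavisetty}
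V.~S.~N. Bavisetty, M.~Wheeler, J.~Vignes, M.~S. Jones~Jr., R.~Liu,
S.~Campbell, and C.~Kadelka. Permutation theory governs long-term dynamics of
critical Boolean networks. arXiv:2608.07790, 2026.

\bibitem[Cilleruelo et al.(2014)]{cilleruelo}
J.~Cilleruelo, J.~Ru\'e, P.~\v{S}arka, and A.~Zumalac\'arregui. The least
common multiple of random sets of positive integers. \emph{J. Number Theory},
144:92--104, 2014. arXiv:1112.3013.

\bibitem[Doerr et al.(2011)]{doerr}
B.~Doerr, L.~A. Goldberg, L.~Minder, T.~Sauerwald, and C.~Scheideler.
Stabilizing consensus with the power of two choices. In \emph{Proc. SPAA},
2011.

\bibitem[Drossel et al.(2005)]{drossel}
B.~Drossel, T.~Mihaljev, and F.~Greil. Number and length of attractors in a
critical Kauffman model with connectivity one. \emph{Phys. Rev. Lett.},
94:088701, 2005.

\bibitem[Fink and Sheldon(2023)]{fink}
T.~M.~A. Fink and F.~C. Sheldon. Number of attractors in the critical Kauffman
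model is exponential. arXiv:2306.01629, 2023.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Hopfield(1982)]{hopfield}
J.~J. Hopfield. Neural networks and physical systems with emergent collective
computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79:2554--2558,
1982.

\bibitem[Kumar et al.(2026)]{kumar}
A.~Kumar, A.~Khina, F.~Mallmann-Trenn, and E.~Natale. Beyond fixed points:
Superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611,
2026.

\bibitem[Little(1974)]{little}
W.~A. Little. The existence of persistent states in the brain.
\emph{Math. Biosci.}, 19:101--120, 1974.

\bibitem[Liu et al.(2026)]{liu}
R.~Liu, A.~Ghosh, S.~Campbell, V.~S.~N. Bavisetty, M.~Wheeler, and C.~Kadelka.
Permutation order governs basin entropy in critical one-input Boolean networks.
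arXiv:2611.08532, 2026.

\bibitem[Makur et al.(2018)]{makur}
A.~Makur, E.~Mossel, and Y.~Polyanskiy. Broadcasting on random directed acyclic
graphs. arXiv:1811.03946, 2018.

\bibitem[Nair(1982)]{nair}
M.~Nair. On Chebyshev-type inequalities for primes. \emph{Amer. Math. Monthly},
89:126--129, 1982.

\bibitem[Pritsker(2013)]{pritsker}
I.~E. Pritsker. The Gelfond--Schnirelman method in prime number theory.
arXiv:1307.5361, 2013.

\bibitem[von Neumann(1956)]{vonneumann}
J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms
from unreliable components. In \emph{Automata Studies}, pages 43--98. Princeton
University Press, 1956.
\end{thebibliography}

\appendix

\section{Maximal Prime Powers}\label{app:primes}

\begin{proof}[Proof of Lemma~\ref{lem:primes}]
(a) For $q\in Q$, maximality gives $q^2>m$. Also $L=\prod_{q\in Q}q\le m^s$.
Put $k=\lfloor(m-1)/2\rfloor$. The polynomial $t^k(1-t)^k$ has integer
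coefficients and degree less than $m$, so $L\int_0^1t^k(1-t)^k\,dt$ is a
positive integer. The integrand is at most $4^{-k}$, and hence
$L\ge4^k\ge2^{m-2}$.

(b) A given subset of $Q$ with more than $s/2$ elements is missed by all the
samples with probability at most $(1-\frac{s}{2m})^{4m}\le e^{-2s}$. There are
at most $2^s$ such subsets, and $2^se^{-2s}\le e^{-s}$.
\end{proof}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $R$ be the set of elements of $Q$ that occur as ring lengths. By
Lemma~\ref{lem:primes}, $|R|\ge s/2$ with probability $1-o(1)$. Fix any such
network, with $m$ large. Since $m\le n$, we have $3\le d\le2K(\log n)^2$, so
\begin{equation}\label{eq:size}
\frac{n}{2K(\log n)^2}\le N\le4m^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: The attractors.}
Call a state a \emph{labeling} if it is constant on each block, and let
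$\sigma$ move the signs of a labeling one block forward in every ring. A strict
majority in a block gives its sign to the whole next block. Thus, for a
labeling $x$,
\begin{equation}\label{eq:correct}
F(y)=\sigma x\quad\text{whenever $y$ agrees with $x$ on more than half of each
block.}
\end{equation}
In particular $F=\sigma$ on labelings. As $\sigma^L$ is the identity, every
labeling lies on a limit cycle of period at most $L$. This cycle is an
attractor: flipping one neuron gives a state that is not a labeling, and that
enters the cycle by \eqref{eq:correct}.

For each $q=r^a\in R$, with $r$ prime, select one ring of length $q$. Let $X$
be the set of labelings in which the blocks $S_0$ and $S_{q/r}$ of each
selected ring have opposite signs. Let $\cA$ be the family of cycles that meet
$X$.

\medskip\noindent\textbf{Step 2: Their number (item 1).}
We have $|X|=2^{N-|R|}\ge2^{N-s}$, and each cycle in $\cA$ has at most
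$L\le m^s$ states. Counting only the blocks of the selected rings gives
$N\ge s\sqrt m/2$, so $s\log_2(2m)=o(N)$. Therefore
\[
|\cA|\ge2^{N-s\log_2(2m)}=2^{(1-o(1))N}\ge e^{N/2}.
\]
By \eqref{eq:size}, item 1 holds with $c_1=1/(4K)$.

\medskip\noindent\textbf{Step 3: Their periods (item 2).}
Let $x\in X$ have period $P$. On the selected ring of length $q=r^a$, the least
period of $x$ under rotation divides $q$ but not $q/r$, so it equals $q$. Hence
every $q\in R$ divides $P$. These numbers are pairwise coprime, so
Lemma~\ref{lem:primes}(a) and \eqref{eq:size} give
\[
P\ge\prod_{q\in R}q\ge m^{s/4}\ge2^{(m-2)/4}\ge e^{m/6}\ge e^{\sqrt N/12}.
\]
By \eqref{eq:size} again, item 2 holds with $c_2=1/(12\sqrt{2K})$.

\medskip\noindent\textbf{Step 4: Their robustness (item 3).}
Since $p\le\frac12$, a given pattern of $j\ge d/2$ flips in a block has
probability $p^j(1-p)^{d-j}\le(p(1-p))^{d/2}$. There are at most $2^d$
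patterns, so the block suffers $d/2$ or more flips with probability at most
\[
\big(4p(1-p)\big)^{d/2}=\big(1-(1-2p)^2\big)^{d/2}
\le e^{-d(1-2p)^2/2}\le n^{-2}.
\]
With probability at least $1-1/n$ this happens in none of the $N\le n$ blocks.
Every $x\in\cC\in\cA$ is a labeling, so \eqref{eq:correct} then sends the
perturbed state to $\sigma x\in\cC$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Here we use the inequality of \citet{hoeffding}: if $Y\sim\Bin(d,\theta)$ and
$\eta>0$, then $\PP(Y/d\ge\theta+\eta)\le e^{-2d\eta^2}$.

\begin{proof}
Let $m$ be large and put $M=m-b+1$.

\medskip\noindent\textbf{Step 1: Number and periods.}
We still have $F=\sigma$ on labelings. For $q\in Q$ let
$q^*=q\lfloor m/q\rfloor$, so that $b\le m/2<q^*\le m$. The numbers $q^*$ are
distinct, because two elements of $Q$ are coprime with product greater than
$m$. At least $s/2$ of them occur as ring lengths, except with probability at
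most $2^s(1-\frac s{2M})^{4M}\le e^{-s}$.

For each $q=r^a$ such that $q^*$ occurs, select a ring of length $q^*$ and
require $S_0$ and $S_{q^*/r}$ to have opposite signs. The least period on that
ring divides $q^*$ but not $q^*/r$, so it is a multiple of $q$. The
computations in Steps 2 and 3 of Appendix~\ref{app:main} now give at least
$e^{N/2}$ cycles of period at least $e^{\sqrt N/12}$.

The variable $N$ has mean $2M(m+b)=(2+o(1))m^2$ and variance at most $4m^3$. By
Chebyshev's inequality, $m^2\le N\le4m^2$ with probability $1-o(1)$. Then
$n=\Theta(m^{2/(1-\varepsilon)})$ and $N=\Theta(n^{1-\varepsilon})$, which
gives both bounds. Fix ring lengths with these properties.

\medskip\noindent\textbf{Step 2: Following one block.}
Set $\eta=\sqrt{(\log n)/d}=o(1)$ and $T=\lceil7\log n\rceil$. Note that
$2T=\frac{28}{1-\varepsilon}\log m+O(1)\le b$. Perturb a labeling $x$, and call
a neuron \emph{wrong} at time $t$ if it disagrees with $\sigma^tx$. Since $h$
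is odd, a neuron is wrong exactly when most of its $h$ inputs were wrong one
step earlier. So the set of wrong neurons does not depend on $x$, and it can
only grow if the set of initial flips grows. It is therefore enough to treat
$p=\frac12-9\eta$.

Index a ring starting from any block $S_0$, and let $u_t$ be the fraction of
wrong neurons in $S_t$ at time $t$, for $0\le t\le2T$. As $2T\le b$, each step
uses a fresh layer of random edges. Given $u_0,\dots,u_t$, we thus have
$du_{t+1}\sim\Bin(d,f_h(u_t))$, where $f_h(u)=\PP(\Bin(h,u)>h/2)$. Two extra
votes can overturn only a margin of one, which gives
$f_{2k+1}(u)-f_{2k-1}(u)=\binom{2k-1}{k}u^k(1-u)^k(2u-1)$. Hence
\[
f_h(u)\le f_3(u)=3u^2-2u^3\qquad(0\le u\le\tfrac12).
\]

Put $a_t=\min\{\frac14,\,8\eta(5/4)^t\}$, so that $8\eta\le a_t\le\frac14$. Let
$G_t$ be the event that $u_j\le\frac12-a_j$ for all $j\le t$. We have
$p+\eta=\frac12-a_0$. On $G_t$, since $f_3$ is increasing,
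\[
f_h(u_t)+\eta\le\tfrac12-\tfrac32a_t+2a_t^3+\tfrac18a_t
\le\tfrac12-\tfrac54a_t\le\tfrac12-a_{t+1}.
\]
Applying Hoeffding's inequality at each time shows that $G_{2T}$ fails with
probability at most $(2T+1)n^{-2}$.

For $t\ge T$ we have $a_t=\frac14$, because $\eta\ge n^{-1/2}$ and
$(5/4)^T\ge n$. On $G_t$ we then have $f_h(u_t)\le3u_t^2\le\frac34u_t$, so
$\EE[u_{t+1}\mathbf 1_{G_{t+1}}]\le\frac34\EE[u_t\mathbf 1_{G_t}]$ for
$T\le t<2T$. It follows that
$\EE[u_{2T}\mathbf 1_{G_{2T}}]\le(3/4)^T\le n^{-2}$. A nonzero value of
$u_{2T}$ is at least $1/d$, and so
\[
\PP(u_{2T}>0)\le(2T+1+d)\,n^{-2}\le2d\,n^{-2}.
\]

\medskip\noindent\textbf{Step 3: Recovery of the network.}
Summing over the $n/d$ starting blocks, the probability that some neuron is
wrong at time $2T$ is at most $2/n$, over the edges and the flips together. By
Markov's inequality, with probability at least $1-2n^{-1/2}$ over the edges,
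this probability over the flips alone is at most $n^{-1/2}$. For such edges the
bound holds for all labelings and all smaller $p$ at once, by the first
paragraph of Step 2.

Finally, at $p=\frac12-9\eta$ the probability of no flips is $o(1)$, so some
nonempty set of flips is corrected. For each labeling $x$ this gives $y\ne x$
with $F^{2T}(y)=F^{2T}(x)$. Since $F$ is injective on the cycle of $x$, the
state $y$ lies outside that cycle, which is therefore an attractor.
\end{proof}

\section{Comparison with the Earlier Proof}\label{app:compare}

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.19\textwidth}p{0.38\textwidth}p{0.32\textwidth}}
\toprule
\textbf{Task} & \textbf{\citet{kumar}} & \textbf{This paper}\\
\midrule
Large least common multiple
& Poisson coupling to independent sampling, then the theorem of
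\citet{cilleruelo}, which uses the Prime Number Theorem
& Union bound over subsets of $Q$, and one integral\\
States of long period
& M\"obius formula for aperiodic words, with a divisor estimate
& One disagreeing pair per selected ring\\
From states to cycles
& Chebyshev's upper bound $\log L=O(m)$
& The trivial bound $L\le m^s$\\
Network size
& Concentration of the sum of the lengths
& $s\sqrt m/2\le N\le4m^2$, by inspection\\
Noise
& Majority correction and Hoeffding's inequality
& The same correction, with the tail bound proved in place\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
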